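# Secure Unicast over Acyclic Networks in Which Two Arbitrary Nodes May Generate Random Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a message to one terminal over a directed network of unit-capacity links, any $z$ of which may be wiretapped. On acyclic networks, the secure capacity is known when a single node generates random keys. When every node may do so, the problem is as hard as multiple-unicast network coding. We determine the secure capacity of every acyclic network with two key-generating nodes, wherever they are placed. If the key nodes jointly have $z$ edge-disjoint paths to the source, the capacity is a minimum over pairs of cuts; otherwise it is zero. Scalar linear codes over large fields attain it. The formula extends to networks with cycles if at most one key node differs from the source. With three key nodes and $z$ part of the input, deciding whether a zero-error, perfectly secure code of a given rate exists is as hard as multiple-unicast solvability.

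## I. Introduction

We consider a directed network $\mathcal G=(\mathcal V,\mathcal E)$ with unit-capacity edges, a source $S$, a terminal $T$, and a set $\mathcal K$ of nodes that can generate independent random keys. A code is $(R,z)$-feasible if it delivers a message $M$ of rate $R$ to $T$ while the contents of any $z$ edges remain independent of $M$.

Cai and Yeung [1] introduced this wiretap model and solved the case $\mathcal K=\{S\}$; see also [2], [3]. Keys generated at other nodes can raise the rate [4], [5]. Chaudhuri, Langberg and Effros [6] solved the case of one arbitrary key node $K$ in an acyclic network. In terms of min-cut values, they showed that an integer rate $R>0$ is feasible exactly when

$$z\le\min(C_{K-S},C_{K-T}),\qquad R\le C_{S-T},\qquad R+z\le C_{\{K,S\}-T}. \tag{1}$$

They left open the extensions to several key nodes, to cycles, and to multicast.

Less is known for several key nodes. Huang, Ho, Langberg and Kliewer [7], building on Chan and Grant [8], reduced the $k$-unicast problem to secure unicast with $z=1$ and a number of key nodes that grows with $k$. In [9] they gave an upper bound that accounts for the backward edges of a cut. That bound is tight on a class of networks in which only the edges of one cut are vulnerable. Keys fed back from the terminal are also studied in [10].

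Our main result is the capacity of every acyclic network with $|\mathcal K|\le2$. This includes the theorem of [6], as well as the case of a randomized source assisted by one other node. A second key node changes the problem in two ways. The terminal can no longer always decode all the keys, so some must cancel inside the network. Also, the single-cut conditions (1) give way to a condition on pairs of cuts. We further treat cycles when at most one key node differs from $S$, and multicast on acyclic networks with one key node. Finally, we show that three key nodes already suffice to encode any multiple-unicast instance.

Section II gives the model and Section III states the results. Sections IV and V prove achievability and the converse, using three lemmas proved in Section VI. Cycles and three key nodes are treated in Appendices A and B.

## II. Network Model

An instance consists of:

- (a) a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$, with parallel edges allowed;
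- (b) a source $S$, holding a uniform message $M$;
- (c) a terminal $T\ne S$, which demands $M$;
- (d) a nonempty set $\mathcal K\subseteq\mathcal V$ of key nodes, possibly containing $S$ or $T$;
- (e) an eavesdropper who reads one set $W\subseteq\mathcal E$ with $|W|\le z$, where $z\ge1$ is an integer.

Each key node holds a random key of any finite size. The keys and $M$ are mutually independent, and there is no other randomness.

### A. Network Code

In a code of blocklength $n$ over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, each edge $e$ carries a word $X_e\in\Sigma^n$. In an acyclic network, $X_e$ is a function of the words entering the tail of $e$ and of any message or key held there. In a network with cycles, each edge carries one symbol in each of $n$ steps, and a node may use only symbols received in earlier steps. Either way, a code is a fixed sequence of transmissions, each computed from what its sender already knows. Entropies are taken to base $|\Sigma|$.

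A code is *$(R,z)$-feasible* if $M$ is uniform on $\Sigma^{nR}$, the terminal always recovers $M$, and $I(M;X_W)=0$ whenever $|W|\le z$. It is *scalar linear* if $n=1$, $\Sigma=\mathbb F_q$, the keys are uniform vectors, and all operations are linear.

We define capacity by weaker requirements, which strengthens the converse. The *secure capacity* is the supremum of the rates $R$ such that, for every $\epsilon>0$, some code satisfies

$$H(M)\ge n(R-\epsilon),\quad H(M\mid \text{view of }T)\le n\epsilon,\quad I(M;X_W)\le n\epsilon\ \text{ for all }|W|\le z. \tag{2}$$

### B. The Cut Sets

For $U\subseteq\mathcal V$, let $\delta(U)$ be the set of edges entering $U$, and let $d(U)=|\delta(U)|$. For a node set $Y$ and a node $v$, put

$$C_{Y-v}=\min\{d(U): v\in U,\ U\cap Y=\emptyset\},$$

with value $\infty$ if $v\in Y$.

A pair $(A,B)$ of node sets is *admissible* if

$$T\in A,\qquad S\notin A,\qquad A\cap B\cap\mathcal K=\emptyset .$$

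Define

$$\Psi=\min_{(A,B)\text{ admissible}}\ \max\{\,d(A\cup B),\ d(A)+d(B)-z\,\}.$$

### C. Generic Linear Codes

Add to $\mathcal G$ a set $\mathcal I$ of *input edges*. An input edge has no tail, carries a symbol chosen by its head, and cannot be wiretapped. The set $\mathrm{In}(v)$ of edges entering $v$ includes input edges, but $d$ does not count them. For $\mathcal J\subseteq\mathcal I$, let $\mathcal J(U)$ be the number of edges of $\mathcal J$ with head in $U$.

The *generic code* over $\mathbb F=\mathbb F_q$ is

$$X_e=\sum_{e'\in\mathrm{In}(u)}c_{e',e}X_{e'}\qquad(e=(u,v)\in\mathcal E),$$

where the $c_{e',e}$ are distinct indeterminates. The determinant of this system has constant term $1$, so the solution over $\mathbb F(c)$ is unique even with cycles. Let $\Phi(\mathcal J,F)$ be the transfer matrix from the inputs $\mathcal J$ (columns) to an edge set $F$ (rows). We use the algebraic max-flow min-cut theorem.

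**Fact 1** (see [11]). *The rank of $\Phi(\mathcal J,F)$ is the maximum number of edge-disjoint paths that begin with an edge of $\mathcal J$ and end with an edge of $F$. This is also the minimum size of a set of edges, input edges allowed, that meets all such paths. In particular,*

$$\operatorname{rk}\Phi(\mathcal J,\mathrm{In}(v))=\min_{U\ni v}\,[\,d(U)+\mathcal J(U)\,]. \tag{3}$$

## III. Results

**Theorem 1.** *Let $\mathcal G$ be acyclic, let $|\mathcal K|\le2$, and let $R>0$ be an integer. An $(R,z)$-feasible code exists if and only if*

$$z\le C_{\mathcal K-S} \tag{4}$$

*and*

$$R\le\Psi. \tag{5}$$

*In that case there is a scalar linear one over every sufficiently large finite field. The secure capacity equals $\Psi$ if (4) holds, and $0$ otherwise. This value is an upper bound on the secure capacity for every $\mathcal K$, with or without cycles.*

For example, let $z=1$ and $\mathcal K=\{S,K\}$. Take two parallel edges $S\to u$ and single edges $u\to T$, $K\to u$, $K\to T$. Either key node alone gives rate $0$. Together they give rate $1$: the source sends $N_S$ and $M+N_S$, node $K$ sends $N_K$ on both of its edges, and $u$ sends $M+N_K$.

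Here the pair $A=\{K,T\}$, $B=\{S\}$ has $d(A)+d(B)-z=0$, so the term $d(A\cup B)$ in $\Psi$ is needed. If $K\to u$ is deleted, the pair $A=\{K,T\}$, $B=\{S,u\}$ gives $\Psi=0$, although $C_{S-T}=1$ and $C_{\{K,S\}-T}=2$ are unchanged.

**Theorem 2.** *If $|\mathcal K\setminus\{S\}|\le1$, the capacity formula of Theorem 1 also holds on networks with cycles. The capacity is approached by linear codes with zero error and perfect secrecy.*

A $k$-unicast instance is an acyclic network with node pairs $(s_i,t_i)$, $1\le i\le k$. It is *solvable over $\Sigma$* if, with one symbol per edge, every $t_i$ can recover a symbol chosen freely at $s_i$.

**Theorem 3.** *From any $k$-unicast instance one can construct, in polynomial time, an acyclic network with three key nodes, one of them $S$, with the following property. For every $\Sigma$, the network has a $(k+1,k)$-feasible code of blocklength $1$ over $\Sigma$ if and only if the instance is solvable over $\Sigma$.*

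It is undecidable whether a network coding instance is solvable over some finite alphabet [12]. Every such instance can be converted into a multiple-unicast instance solvable over the same alphabets [13]. Since a code of blocklength $n$ is a code of blocklength $1$ over $\Sigma^n$, the feasibility question that Theorem 1 decides for two key nodes is undecidable for three.

## IV. Proof of Theorem 1: Achievability

Assume (4) and (5). Write $\mathcal K=\{K_1,K_2\}$, allowing $K_1=K_2$, and abbreviate

$$\sigma_i=C_{K_i-S},\quad \sigma_{12}=C_{\mathcal K-S},\quad \tau_0=C_{S-T},\quad\tau_i=C_{\{K_i,S\}-T},\quad\tau_{12}=C_{(\mathcal K\cup\{S\})-T}.$$

Condition (4), and condition (5) applied with $B=\emptyset$ and with $B=\mathcal V$, give

$$\sigma_{12}\ge z,\qquad \tau_i\ge\tau_0\ge R,\qquad\tau_{12}\ge R+z. \tag{6}$$

Since $d(U)+d(U')\ge d(U\cap U')+d(U\cup U')$, we also have

$$\sigma_1+\sigma_2\ge\sigma_{12}\ge z,\qquad \tau_1+\tau_2\ge\tau_0+\tau_{12}\ge2R+z. \tag{7}$$

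We use the generic code with $\mathcal I=\mathcal I_0\cup\mathcal I_1\cup\mathcal I_2$. The set $\mathcal I_0$ consists of $p$ inputs at $S$, carrying a vector $x$. For $i=1,2$, the set $\mathcal I_i$ consists of $n_i$ inputs at $K_i$, carrying a uniform key $N_i$. Put $N=(N_1,N_2)$. Sorting the sets $U$ in (3) by which of $S,K_1,K_2$ they contain gives

$$\rho:=\operatorname{rk}\Phi(\mathcal I_1\cup\mathcal I_2,\mathrm{In}(S))\ge\min\{\sigma_{12},\ n_1+\sigma_2,\ \sigma_1+n_2,\ n_1+n_2\}, \tag{8}$$

$$\operatorname{rk}\Phi(\mathcal I,\mathrm{In}(T))\ge\min\{p+\rho,\ \tau_{12},\ n_1+\tau_2,\ \tau_1+n_2,\ \tau_0+n_1+n_2\}. \tag{9}$$

The argument involves finitely many minors, whose number and degrees are bounded independently of $q$. For all large $q$ we can therefore substitute elements of $\mathbb F_q$ for the coefficients while preserving every rank used below.

### A. Case 1: $\tau_1+\sigma_2\ge R+z$ and $\tau_2+\sigma_1\ge R+z$

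Here the code of [6] works once its keys are divided between the two nodes. Put $m_i=\min(\sigma_i,\tau_i-R)\ge0$. By (7) and the case assumption, $m_1+m_2\ge z$. Choose integers $0\le n_i\le m_i$ with $n_1+n_2=z$, and take $p=R$ and $x=M$.

Then (8) gives $\rho=z$, and (9) gives full column rank $R+z$ at $T$. So $T$ decodes.

For secrecy, fix $W$ with $|W|\le z$. We claim that

$$\operatorname{rk}\Phi(\mathcal I,W)=\operatorname{rk}\Phi(\mathcal I_1\cup\mathcal I_2,W). \tag{10}$$

Let $F$ be a smallest edge set meeting all paths from $\mathcal I_1\cup\mathcal I_2$ to $W$, so that the right side equals $|F|$. If $|F|=z$, then (10) is clear.

If $|F|<z=\rho$, some path from $\mathcal I_1\cup\mathcal I_2$ to $S$ avoids $F$. That path can be continued by any path from $S$ to $W$, so $F$ meets every path from $S$ to $W$. Fact 1 again gives (10).

By (10), the message columns of $\Phi(\mathcal I,W)$ lie in the span of the key columns. Hence $X_W$ is uniform on that span for every value of $M$. This is the secrecy criterion of [4].

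*Remark.* If $\mathcal K=\{K\}$, then (6) puts us in Case 1, and the proof used nothing beyond (6). This recovers (1), because a set containing $T$ but not $K$ has at least $\min(\sigma_{12},\tau_{12})\ge z$ entering edges. Moreover, the generic code does not depend on $T$. So, with one key node and an acyclic network, multicast at an integer rate $R>0$ is feasible exactly when (1) holds for every terminal.

### B. Case 2: One of the Two Inequalities Fails

By symmetry, assume $\tau_2+\sigma_1<R+z$. Take

$$p=R+z,\qquad n_1=R+z-\tau_2,\qquad n_2=z-\sigma_1 .$$

Then $n_1>\sigma_1\ge0$ and $n_2>\tau_2-R\ge0$. Put $\mathcal J=\mathcal I_0\cup\mathcal I_2$ and $\mathcal J'=\mathcal I_1$.

**Step 1: $S$ decodes $N_2$ and $T$ decodes $N_1$.** By (6) and (7), every term in the minimum in (8) is at least $z$. Every term in the minimum in (9) is at least $R+z$; for the fourth, use $\tau_1+n_2\ge\tau_1+\tau_2-R$. On the other hand, (3) gives

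$$\operatorname{rk}\Phi(\mathcal I_1,\mathrm{In}(S))\le\sigma_1=z-n_2,\qquad \operatorname{rk}\Phi(\mathcal J,\mathrm{In}(T))\le\tau_2=R+z-n_1 .$$

At $S$, the $n_2$ columns of $\mathcal I_2$ are therefore independent modulo the columns of $\mathcal I_1$. Since $\mathcal G$ is acyclic, the symbols that $S$ receives do not depend on $x$. So, before choosing $x$, the source knows $N_2$. As $\rho\ge z$, it also knows $\Theta N$ for some matrix $\Theta$ with $z$ independent rows.

At $T$, the $n_1$ columns of $\mathcal I_1$ are independent modulo the columns of $\mathcal J$. So $T$ decodes $N_1$ and removes its contribution. It can then evaluate every linear form in the row space $\mathcal L$ of $[\,\Phi(\mathcal J,\mathrm{In}(T))\ \ 0\,]$. We regard these as forms in $(x,N_2,N_1)$.

**Step 2: every wiretap set misses $R$ dimensions of $\mathcal L$.** The following lemma is the main step.

**Lemma 1.** *In any directed network, let $\mathcal I$ be the disjoint union of $\mathcal J$ and $\mathcal J'$. Let $W\subseteq\mathcal E$ with $|W|\le z$, and for the generic code put*

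$$\Omega_W=\begin{bmatrix}\Phi(\mathcal J,\mathrm{In}(T))&0\\ \Phi(\mathcal J,W)&\Phi(\mathcal J',W)\end{bmatrix}.$$

*Then there are node sets $A\ni T$ and $B$ such that*

$$\operatorname{rk}\Omega_W-\operatorname{rk}\Phi(\mathcal I,W)\ \ge\ \max\{\,d(A\cup B),\ d(A)+\mathcal J(A)+d(B)+\mathcal J'(B)-z\,\}. \tag{11}$$

The left side of (11) is the codimension in $\mathcal L$ of the subspace $\mathcal L_W=\mathcal L\cap\operatorname{row}\Phi(\mathcal I,W)$. We check that the right side is at least $R$ in all cases.

- If $S\in A$, then $\mathcal J(A)\ge R+z$.
- If $S\notin A\cup B$, then $d(A\cup B)\ge\tau_0\ge R$.
- If $S\in B\setminus A$ and $K_2\in A$, then $d(A)+\mathcal J(A)\ge R+n_2$ and $d(B)+\mathcal J'(B)\ge\min(\sigma_1,n_1)=z-n_2$.
- If $S\in B\setminus A$, $K_2\notin A$ and $K_1\in B$, then $d(A)+\mathcal J'(B)\ge\tau_2+n_1=R+z$.
- If $S\in B\setminus A$, $K_2\notin A$ and $K_1\notin B$, then $(A,B)$ is admissible and (5) applies.

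**Step 3: embedding the message.** The forms of $\mathcal L$ that do not involve $x$ make up a subspace $\mathcal L_*$. Its codimension is $\operatorname{rk}\Phi(\mathcal I_0,\mathrm{In}(T))=\min(p,\tau_0)\ge R$.

For large $q$, there are $R$ independent forms in $\mathcal L$ whose span meets $\mathcal L_*$ and every $\mathcal L_W$ only in $0$. Indeed, choose the forms one at a time. Each choice must avoid a bounded number of proper subspaces, and fewer than $q$ proper subspaces cannot cover $\mathcal L$.

Write these forms as $L_0x+L_2N_2$. Since their span avoids $\mathcal L_*$, the matrix $L_0$ has rank $R$. Let $E$ be a right inverse of $L_0$, and let the $z$ columns of $P$ be a basis of $\ker L_0$. As in coset coding [3], the source sets

$$x=E(M-L_2N_2)+P\xi, \tag{12}$$

where $\xi\in\mathbb F_q^z$ is still to be chosen. For every $\xi$ we have $L_0x+L_2N_2=M$, so $T$ decodes $M$.

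Equation (12) defines an invertible change of variables between $(x,N)$ and $(M,\xi,N)$. In the new variables, write

$$X_W=\Gamma_WM+\Lambda_WN+\Delta_W\xi .$$

By our choice of forms, no combination of the symbols on $W$ is a nonzero form in $M$ alone. Every row vector that annihilates $[\Lambda_W\ \Delta_W]$ thus annihilates $\Gamma_W$. Equivalently,

$$\operatorname{col}\Gamma_W\subseteq\operatorname{col}[\Lambda_W\ \Delta_W]. \tag{13}$$

If $S$ is a key node, it draws $\xi$ uniformly and independently, and the code is secure.

**Step 4: removing the source's randomness.** In general, $S$ must compute $\xi$ from the keys it receives.

**Lemma 2.** *Let $\Theta$ have $z$ independent rows. Let $(\Lambda_W,\Delta_W)$ be a finite family of matrix pairs of compatible sizes, each with at most $z$ rows. If $q$ exceeds $z$ times the number of pairs, there is a matrix $Q$ such that, for all $W$,*

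$$\operatorname{col}(\Lambda_W+\Delta_WQ\Theta)=\operatorname{col}[\Lambda_W\ \Delta_W].$$

The source sets $\xi=Q\Theta N$, which it knows by Step 1. Then

$$X_W=\Gamma_WM+(\Lambda_W+\Delta_WQ\Theta)N .$$

By (13) and Lemma 2, $X_W$ is uniform on $\operatorname{col}[\Lambda_W\ \Delta_W]$ for every value of $M$. The code is therefore scalar linear and $(R,z)$-feasible. ∎

## V. Proof of Theorem 1: Converse

In this section $\mathcal K$ is arbitrary and cycles are allowed. Consider a code satisfying (2).

### A. The Capacity Is Zero if (4) Fails

This argument adapts that of [6]. Take $U\ni S$ with $U\cap\mathcal K=\emptyset$ and $d(U)<z$. Let $N$ collect all the keys, and let $X_1,X_2,\dots$ be all the transmissions, in order.

Fix an edge $e$ leaving $S$, and let $W=\delta(U)\cup\{e\}$. A transmission on $e$ is a function of $M$ and the earlier transmissions on $\delta(U)$. The chain rule gives

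$$n\epsilon\ge I(M;X_W)\ge\sum_{j\text{ on }e}H(X_j\mid\text{earlier transmissions on }W)\ge\sum_{j\text{ on }e}H(X_j\mid X^{j-1},N).$$

A transmission from any node other than $S$ is determined by $N$ and the earlier transmissions. Summing over $e$ yields $H(X_{\mathcal E}\mid N)\le|\mathcal E|n\epsilon$. Hence

$$n(R-\epsilon)\le H(M\mid N)\le H(X_{\mathcal E}\mid N)+H(M\mid X_{\mathcal E},N)\le(|\mathcal E|+1)n\epsilon .$$

Letting $\epsilon\to0$ shows that the capacity is $0$.

### B. The Capacity Is at Most $\Psi$

Let $(A,B)$ be admissible. Let $F$ consist of $\delta(A\cap B)$ together with all edges between $A\setminus B$ and $B\setminus A$, in either direction. Counting edges gives

$$|F|=d(A)+d(B)-d(A\cup B).$$

**Lemma 3.** *For every code satisfying (2), $H(M\mid X_F)\le n\,d(A\cup B)+n\epsilon$.*

Choose $W\subseteq F$ with $|W|=\min(z,|F|)$. Then

$$\begin{aligned}H(M)&=I(M;X_W)+I(M;X_F\mid X_W)+H(M\mid X_F)\\&\le n\max(|F|-z,0)+n\,d(A\cup B)+2n\epsilon\\&=n\max\{d(A\cup B),\ d(A)+d(B)-z\}+2n\epsilon .\end{aligned}$$

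So the capacity is at most $\Psi$. An $(R,z)$-feasible code satisfies (2) for every $\epsilon$, so (4) and (5) are necessary when $R>0$. ∎

## VI. Proof of Lemmas

### A. Proof of Lemma 1

The matrix $\Omega_W$ describes two copies of the network that share their coefficients, so Fact 1 does not apply. We use a theorem of Iwata and Murota instead.

**Fact 2** ([14]; see [15, Theorem 2.1 and Corollary 2.2]). *Let $P_{ij}$ be $2\times2$ matrices over any field $\mathbb F$, and let $t_{ij}$ be distinct indeterminates, for $i\le\mu$ and $j\le\nu$. The block matrix $(t_{ij}P_{ij})$ has rank*

$$\min\Big\{2\mu+2\nu-\sum_i\dim Y_i-\sum_j\dim U_j\Big\},$$

*where the minimum is over subspaces $Y_i,U_j\subseteq\mathbb F^2$ with $Y_i^{\mathsf T}P_{ij}U_j=0$ for all $i,j$.*

Taking each $Y_i$ as large as possible shows that the kernel has dimension

$$\max_{(U_j)}\Big[\sum_j\dim U_j-\sum_i\dim\Big(\sum_jP_{ij}U_j\Big)\Big]. \tag{14}$$

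Deleting from $W$ an edge whose row of $\Phi(\mathcal I,W)$ depends on the other rows changes neither rank in (11). We may therefore assume $\operatorname{rk}\Phi(\mathcal I,W)=|W|$.

**Step 1: the rank as a labeling problem.** In $\mathbb F^2$, consider the three lines

$$a=\langle(0,1)\rangle,\qquad b=\langle(1,0)\rangle,\qquad w=\langle(1,-1)\rangle.$$

Give each $e\in\mathcal E\cup\mathcal I$ an unknown vector $y_e$ of length two. For each $e=(u,v)\in\mathcal E$, impose

$$t_{e,e}\,y_e-\sum_{e'\in\mathrm{In}(u)}t_{e',e}\,y_{e'}=0 .$$

Also require $y_e$ to lie on the line $b$ for $e\in\mathcal J$, on $a$ for $e\in\mathcal J'$, on $a$ for $e\in\mathrm{In}(T)$, and on $w$ for $e\in W$. Write each such requirement as $tPy_e=0$, where $t$ is a new indeterminate and $P$ is a $2\times2$ matrix whose kernel is the given line.

The ratios $t_{e',e}/t_{e,e}$ serve as generic coefficients. The first coordinate of $y_e$ is then the part of $X_e$ due to $\mathcal J$, and the second is the part due to $\mathcal J'$. The solution space therefore has dimension $|\mathcal I|-\operatorname{rk}\Omega_W$.

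For subspaces $U,U'\subseteq\mathbb F^2$, define

$$\gamma(U,U')=\dim(U+U')-\dim U'=\dim U-\dim(U\cap U').$$

This is nondecreasing in $U$. Given subspaces $U_e$, put $U_v=\sum_{e\in\mathrm{In}(v)}U_e$ for each node $v$. Then (14) becomes

$$\begin{aligned}\operatorname{rk}\Omega_W=\min_{(U_e)}\Big[&\sum_{e=(u,v)\in\mathcal E}\gamma(U_u,U_e)+\sum_{e\in\mathcal J}\gamma(b,U_e)+\sum_{e\in\mathcal J'}\gamma(a,U_e)\\&+\sum_{e\in W}\gamma(U_e,w)+\sum_{e\in\mathrm{In}(T)}\gamma(U_e,a)\Big].\end{aligned} \tag{15}$$

For the input edges we used $1-\dim U+\gamma(U,\ell)=\gamma(\ell,U)$, which holds for any line $\ell$.

Take a minimizer, and replace $U_e$ by $U_e\cap a$ for each $e\in\mathrm{In}(T)$. The subspace $U_e$ is the second argument of exactly one term, and

$$\gamma(U,U_e\cap a)=\gamma(U,U_e)+\gamma(U\cap U_e,a)\le\gamma(U,U_e)+\gamma(U_e,a).$$

First arguments only shrink, so the total does not increase. We may thus assume that $U_T\subseteq a$ and that the last sum in (15) vanishes.

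**Step 2: two costs.** Form an auxiliary digraph on the vertex set $\mathcal V\cup\mathcal E\cup\mathcal I\cup\{o,o',\omega\}$, with the following arcs:

- $u\to e\to v$ for each $e=(u,v)\in\mathcal E$;
- $o\to e\to\mathrm{head}(e)$ for each $e\in\mathcal J$;
- $o'\to e\to\mathrm{head}(e)$ for each $e\in\mathcal J'$;
- $e\to\omega$ for each $e\in W$.

Label $o,o',\omega$ by $b,a,w$ respectively, and label the other vertices by their subspaces. An arc from label $U$ to label $U'$ has *cost* $\gamma(U,U')$. The arcs $e\to\mathrm{head}(e)$ cost nothing, so the total cost is $\operatorname{rk}\Omega_W$. Now replace every line other than $a$ and $b$ by $w$. This raises no cost.

Call an arc *marked* if its head has label $0$ or $w$ and its tail has neither label. The *reduced cost* of an arc is its cost, minus one if it is marked. The table lists cost / reduced cost.

| tail \ head | $0$ | $a$ | $b$ | $w$ | $\mathbb F^2$ |
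|---|---|---|---|---|---|
| $0$ | 0/0 | 0/0 | 0/0 | 0/0 | 0/0 |
| $a$ | 1/0 | 0/0 | 1/1 | 1/0 | 0/0 |
| $b$ | 1/0 | 1/1 | 0/0 | 1/0 | 0/0 |
| $w$ | 1/1 | 1/1 | 1/1 | 0/0 | 0/0 |
| $\mathbb F^2$ | 2/1 | 1/1 | 1/1 | 1/0 | 0/0 |

By Fact 1, there are $|W|$ arc-disjoint paths from $\{o,o'\}$ to $\omega$. Each contains a marked arc. The total cost $g$ and the total reduced cost $g'$ therefore satisfy

$$g\le\operatorname{rk}\Omega_W,\qquad g'\le\operatorname{rk}\Omega_W-|W|. \tag{16}$$

**Step 3: eliminating the label $w$.** Let $r$ count the arcs from label $\mathbb F^2$ to label $w$, and let $s$ count those from label $w$ to label $0$. The table shows the following.

- Changing every label $w$ to $0$ increases each of $g$ and $g'$ by at most $r-s$.
- Changing every label $w$ to $\mathbb F^2$ increases $g$ by at most $s-r$ and leaves $g'$ unchanged.

One of these two changes preserves (16). Neither affects the labels of $o$, $o'$ or $T$.

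**Step 4: reading off the cuts.** Only the labels $0,a,b,\mathbb F^2$ remain. Let $\hat A$ be the set of vertices labeled $0$ or $a$, and $\hat B$ the set labeled $0$ or $b$. By the table, the cost of an arc is the number of the two sets $\hat A,\hat B$ that it enters. An arc entering $\hat A\cup\hat B$ has reduced cost $1$.

Put $A=\hat A\cap\mathcal V$ and $B=\hat B\cap\mathcal V$. Then $T\in A$, $o\notin\hat A$ and $o'\notin\hat B$. Each edge counted by $d(A)+\mathcal J(A)$ has an arc of its own that enters $\hat A$. The same holds for $d(B)+\mathcal J'(B)$ and $\hat B$, and for $d(A\cup B)$ and $\hat A\cup\hat B$. Thus

$$g\ge d(A)+\mathcal J(A)+d(B)+\mathcal J'(B),\qquad g'\ge d(A\cup B).$$

Together with (16) and $\operatorname{rk}\Phi(\mathcal I,W)=|W|\le z$, this proves (11). ∎

### B. Proof of Lemma 2

This is a standard type of maximum-rank argument. Fix $W$ and drop the subscript. Let $r=\operatorname{rk}[\Lambda\ \Delta]\le z$ and $s=\operatorname{rk}\Lambda$. Choose $u_1,\dots,u_s$ and $y_1,\dots,y_{r-s}$ so that the vectors $\Lambda u_j$ and $\Delta y_i$ form a basis of $\operatorname{col}[\Lambda\ \Delta]$.

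The space $\Theta(\ker\Lambda)$ has dimension at least $z-s\ge r-s$. So there are $v_1,\dots,v_{r-s}\in\ker\Lambda$ and a matrix $Q_0$ with $Q_0\Theta v_i=y_i$. Over $\mathbb F_q(t)$, the column space of $\Lambda+t\Delta Q_0\Theta$ contains the vectors

$$\Delta y_i\qquad\text{and}\qquad\Lambda u_j+t\Delta Q_0\Theta u_j .$$

These $r$ vectors are independent, because they are independent at $t=0$.

Hence some $r\times r$ minor of $\Lambda+\Delta Q\Theta$ is a nonzero polynomial of degree at most $z$ in the entries of $Q$. The product of these minors over all $W$ has degree less than $q$, so it is nonzero at some $Q$. For this $Q$, the inclusion $\operatorname{col}(\Lambda+\Delta Q\Theta)\subseteq\operatorname{col}[\Lambda\ \Delta]$ is an equality for every $W$. ∎

### C. Proof of Lemma 3

Let $N_A$ collect the keys held in $A$, and let $Z$ collect $M$ and all other keys. Then $N_A$ and $Z$ are independent. By admissibility, nodes of $A$ initially hold only parts of $N_A$, and nodes of $B$ only parts of $Z$. We bound the dependence that $X_F$ creates between $N_A$ and $Z$ by following the transmissions in time order, as is done for a single cut in [9].

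Split $\delta(A\cup B)$ into $F_A$, $F_B$ and $F_0$, according to whether the head lies in $A\setminus B$, $B\setminus A$ or $A\cap B$. Then

$$\delta(A)\subseteq F\cup F_A,\qquad\delta(B)\subseteq F\cup F_B .$$

Every edge of $F$ has its tail in $A\setminus B$, has its tail in $B\setminus A$, or belongs to $F_0$.

Write $O=X_F=(O_1,O_2,\dots)$ for the transmissions on $F$, in order. Since $O$ is a function of the independent pair $(Z,N_A)$,

$$\begin{aligned}I(Z;N_A\mid O)&=H(O\mid N_A)+H(O\mid Z)-H(O)\\&\le\sum_j\min\{H(O_j\mid O^{j-1},N_A),\ H(O_j\mid O^{j-1},Z)\}.\end{aligned}$$

The inequality follows from the chain rule, because $H(O_j\mid O^{j-1})$ is at least each of the two terms in the minimum.

If $O_j$ is sent from $A\setminus B$, it is a function of $(N_A,O^{j-1},X_{F_A})$. For such $j$,

$$H(O_j\mid O^{j-1},N_A)=I(O_j;X_{F_A}\mid O^{j-1},N_A),$$

and these terms sum to at most $I(O;X_{F_A}\mid N_A)$. In the same way, the transmissions sent from $B\setminus A$ contribute at most $I(O;X_{F_B}\mid Z)\le n|F_B|$. Those on $F_0$ contribute at most $n|F_0|$.

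Finally, the view of $T$ is a function of $(N_A,O,X_{F_A})$. Therefore

$$\begin{aligned}H(M\mid O)&\le H(M\mid O,N_A)+I(Z;N_A\mid O)\\&\le n\epsilon+H(X_{F_A}\mid O,N_A)+I(O;X_{F_A}\mid N_A)+n|F_B|+n|F_0|\\&=n\epsilon+H(X_{F_A}\mid N_A)+n|F_B|+n|F_0|\\&\le n\epsilon+n\,d(A\cup B).\end{aligned}$$

This proves the lemma. ∎

## VII. Conclusion

We have determined the secure unicast capacity of acyclic networks with at most two key nodes. It is an integer, and scalar linear codes attain it with zero error and perfect secrecy. Nonlinear codes, vanishing error and weak secrecy give no gain. With three key nodes, exact feasibility contains the multiple-unicast problem.

Three questions remain open. The first concerns cycles with two key nodes other than $S$, since (12) requires the source to learn $N_2$ before it transmits. The second is multicast with two key nodes. The third is whether a bounded number of key nodes remains hard when $z$ is fixed, since Theorem 3 lets $z$ grow.

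## Appendix A. Proof of Theorem 2 (Networks with Cycles)

Section V supplies the converse. For achievability, assume (4) and let $R=\Psi>0$. The generic rank computations of Section IV did not use acyclicity.

Let $D$ denote a unit delay, as in [11]. For large $q$, choose $\bar c_{e',e}\in\mathbb F_q$ at which the numerators of all the relevant minors are nonzero, and set $c_{e',e}=D\bar c_{e',e}$. The numerators remain nonzero polynomials in $D$, as is seen at $D=1$. The denominators have constant term $1$. So all the ranks are preserved over $\mathbb F_q(D)$, and all transfer functions are power series.

Carry out Section IV over the infinite field $\mathbb F_q(D)$.

- In Case 1, the source sets $x=M$, which is causal.
- In Case 2, there are two distinct key nodes, and $\sigma_1<\infty$ gives $K_1\ne S$. Hence $K_2=S$. The source draws $N_2$ and $\xi$ itself, so it need not decode anything, and Step 4 is omitted. It multiplies $(M,N_2,\xi)$ by a common denominator of the matrices in (12). This makes its inputs causal and preserves both decodability and (13).

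Now let $N$ collect all the keys, including $\xi$. In both cases there are matrices $\Xi$ and $Y_W$ over $\mathbb F_q(D)$, and power series matrices $\Lambda'_W$, such that

$$M=\Xi X_{\mathrm{In}(T)},\qquad X_W=\Lambda'_W(N+Y_WM).$$

Choose $m$ so that $D^m\Xi$ and all the $D^mY_W$ are power series. Run the code for steps $0,\dots,n-1$, with fresh uniform key symbols at every step. Inject message symbols only at steps $m,\dots,n-m-1$.

Then $Y_WM$ is a power series, and $(N+Y_WM)\bmod D^n$ is uniform and independent of $M$. It determines the eavesdropper's view, so secrecy is perfect. The terminal computes $D^mM\bmod D^n$, which contains the whole message. The rate $R(1-2m/n)$ tends to $R$. ∎

## Appendix B. Proof of Theorem 3 (Three Key Nodes)

As in [7], [8], we force keys to cross the given instance in order to be cancelled. Here one node supplies all of these keys, and an extra branch forces them to be independent.

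Let $\mathcal G_0=(\mathcal V_0,\mathcal E_0)$ be the instance. Add nodes $S,T,K_1,K_2$, nodes $u_1,\dots,u_k$, and nodes $\alpha_i,\beta_i$ for $0\le i\le k$. Put $\mathcal K=\{S,K_1,K_2\}$, and add the following edges.

- For $1\le i\le k$: one edge $K_1\to u_i$; one edge from $u_i$ to each of $s_i,\alpha_i,\alpha_0,\beta_0$; one edge $t_i\to\beta_i$; and $k-1$ edges $K_2\to\alpha_i$.
- For $0\le i\le k$: $k+1$ edges $S\to\alpha_i$, one edge $\alpha_i\to\beta_i$, and one edge $\beta_i\to T$.
- $(k+1)(|\mathcal E_0|+k+1)$ edges from $K_2$ to each node of $\mathcal V_0\cup\{\beta_0,\dots,\beta_k,T\}$.

Write $\kappa_i$, $X_i$, $Y_i$ and $V_i$ for the symbols on $K_1\to u_i$, $\alpha_i\to\beta_i$, $\beta_i\to T$ and $t_i\to\beta_i$, respectively. Write $P_i=(P_{i,1},\dots,P_{i,k-1})$ for the symbols on the edges $K_2\to\alpha_i$.

### A. From a Solution to a Secure Code

Identify $\Sigma$ with a cyclic group, and let $M=(M_0,\dots,M_k)$. A key node can send a symbol *privately* by placing fresh additive shares on $k+1$ parallel edges.

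Let all the $\kappa_i$ and $P_{i,j}$ be independent and uniform, and let $u_i$ forward $\kappa_i$. The solution of $\mathcal G_0$ delivers $V_i=\kappa_i$. Each edge of $\mathcal G_0$ is encrypted with its own one-time pad, which $K_2$ sends privately to both endpoints. The source sends $M_i$ privately to $\alpha_i$. Set

$$X_0=M_0+\sum_{i=1}^k\kappa_i,\qquad X_i=M_i+\kappa_i+\sum_jP_{i,j}\quad(i\ge1).$$

Node $K_2$ draws further pads $\pi_0,\dots,\pi_k$ and sends them privately to $T$. It privately sends $\pi_0$ to $\beta_0$, and $\pi_i-\sum_jP_{i,j}$ to $\beta_i$ for $i\ge1$. Each $\beta_i$ can then send $Y_i=M_i+\pi_i$, and $T$ decodes.

Consider any $k$ wiretapped edges. The shares and padded symbols among them are jointly uniform, and independent of $M$ and of the remaining observations. Those remaining observations have the form $\kappa_i$, $P_{i,j}$ or $X_i$.

If, for some $i\ge1$, the eavesdropper sees $X_i$ and all of $P_i$, then she sees nothing else, and $\kappa_i$ masks $X_i$. Otherwise, each observed $X_i$ with $i\ge1$ is masked by an unobserved $P_{i,j}$ of its own and can be discarded. If $X_0$ is observed, some $\kappa_i$ is unobserved and masks it. So the code is secure.

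### B. From a Secure Code to a Solution

Take a $(k+1,k)$-feasible code of blocklength $1$, and let $N_1,N_2$ be the keys of $K_1,K_2$.

For fixed values of $N_1$ and $N_2$, we have $Y=\psi(X)$ and $M=\varphi(Y)$, where $\psi$ and $\varphi$ map $\Sigma^{k+1}$ to itself. The map $\varphi$ depends only on $N_2$. The map $\psi$ acts coordinatewise, and for $i\ge1$ its $i$-th coordinate map depends only on $(V_i,N_2)$. Since $M$ takes every value, both maps are bijections, and $X=\psi^{-1}(\varphi^{-1}(M))$. This has three consequences.

1. $X$ is uniform and independent of $(N_1,N_2)$.
2. For $i\ge1$, $X_i$ is a function of $(M,V_i,N_2)$.
3. $X$ does not depend on the key of $S$. Fixing that key shows that $X_0$ is a function of $(M,\kappa)$, and that $X_i$ is a function of $(M,\kappa_i,P_i)$ for $i\ge1$.

Let $\kappa_{-i}=(\kappa_j)_{j\ne i}$. The eavesdropper may read $(X_0,\kappa_{-i})$. By secrecy and items 1 and 3,

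$$1=H(X_0\mid\kappa_{-i})=H(X_0\mid M,\kappa_{-i})\le H(\kappa_i\mid\kappa_{-i}).$$

This holds for every $i$, so $\kappa$ is uniform on $\Sigma^k$.

For $i\ge1$ she may also read $(X_i,P_i)$, which gives $H(X_i\mid M,P_i)=1$ in the same way. By item 3,

$$H(\kappa_i\mid M,P_i,X_i)=H(\kappa_i\mid M,P_i)-H(X_i\mid M,P_i)=0 .$$

By item 2, $\kappa_i$ is then a function of $(M,V_i,N_2)$.

Now fix values of $M$ and $N_2$. The vector $\kappa$ depends only on $N_1$, so it remains uniform. The nodes of $\mathcal G_0$ now run a deterministic code in which $s_i$ receives a function of $\kappa_i$ and $t_i$ recovers $\kappa_i$. This is a solution of $\mathcal G_0$ over $\Sigma$. ∎
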